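# Cocktail Parties, Maximal Cliques, and Exact Algorithms for Clique Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact algorithm of Gramm, Guo, Hüffner, and Niedermeier for covering the edges of a graph with $k$ cliques can take time doubly exponential in $k$. We ask which graphs cause this. Suppose that a graph has such a cover, no isolated vertices, and no induced cocktail party graph with more than $t$ pairs. We show that it has at most $k^{2t(t+1)}$ maximal cliques, however many vertices it has. Hence the search tree has $k^{O(t^2k)}$ nodes. For large $t$ and $k\ge t^3$, both exponents are optimal up to constant factors. For every fixed large $t$, we also reduce 3-SAT with $N$ clauses to instances with $t^2k\log k=O(N)$. Moreover, we determine the hereditary classes on which the search tree has size $2^{O(k\log k)}$, and those on which removing twins leaves polynomially many vertices.

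## 1 Introduction

Search trees combined with data reduction often run much faster than their worst-case bounds suggest. A well-known example is the algorithm of Gramm et al. [11] for the following problem.

> CLIQUE COVER
> **Input:** A graph $G$ and a nonnegative integer $k$.
> **Question:** Can $k$ or fewer cliques of $G$ cover all of its edges?

Their algorithm selects an uncovered edge and branches over the maximal cliques containing it. Their data reduction leaves at most $2^k$ vertices (see also Gyárfás [13]), so the branching factor is bounded by a doubly exponential function of $k$. For general graphs, Cygan et al. [7] gave matching evidence by reducing 3-SAT to instances with logarithmic $k$. Ullah [20] pointed out that the edge selection rule of [11] gives no provable bound on the branching factor. He obtained running times $1.4423^{\delta k}n^{O(1)}$ and $2^{\omega k\log k}n^{O(1)}$ for $n$-vertex graphs of degeneracy $\delta$ and clique number $\omega$. These bounds do not help when a few large cliques cover the graph.

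We ask what forces the search tree to be large when the cover is small. In particular, *how many maximal cliques can a graph have if $k$ cliques cover its edges?*

One obstacle is the *cocktail party graph* $O_t$, the complement of a perfect matching on $2t$ vertices. We call its $t$ nonedges its *pairs*. It has $2^t$ maximal cliques and a cover of size $O(\log t)$ [12], and it is the central gadget of [7]. Let the *cocktail number* $\tau(G)$ be the largest $t$ such that $G$ has an induced $O_t$. It never exceeds $\omega$. It is at most 1 for graphs without induced four-cycles and at most $b$ for graphs of boxicity $b$ [17].

The closest earlier result is the classical theorem that $\tau(G)\le t$ implies at most $n^{2t}$ maximal cliques [1, 3, 8]. Together with the kernel, it gives $2^{2tk}$ maximal cliques and a running time of $2^{O(tk^2)}n^{O(1)}$. We are not aware of better bounds in terms of $k$ and $t$.

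We prove that the number of maximal cliques is at most $k^{2t(t+1)}$, which is polynomial in $k$ for fixed $t$ (Sect. 2). In contrast to the classical theorem, the exponent must be quadratic in $t$ when $t\ge8$ and $k\ge t^3$. We then characterize the hereditary classes on which twin removal yields polynomial size (Sect. 3). In Sect. 4 we solve CLIQUE COVER in $k^{O(t^2k)}n^{O(1)}$ time. For $t\ge25$ and $k\ge t^3$ we show that the worst-case size of the search tree of [11] is $k^{\Theta(t^2k)}$. None of these results needs a complexity assumption. Finally, Sect. 5 shows that the quadratic dependence on $t$ also appears in the problem itself: for fixed large $t$, an instance can encode a 3-CNF formula with $\Omega(t^2k\log k)$ clauses.

We write $\operatorname{cc}(G)$ for the minimum size of a clique cover, $\mu(G)$ for the number of maximal cliques, and $[q]=\{1,\dots,q\}$. Input graphs have no isolated vertices, and $t\ge1$.

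## 2 Counting Maximal Cliques

We use the classical bound in the following form.

LEMMA 2.1 ([1, 3, 8]). *A graph with $n\ge1$ vertices and cocktail number at most $t$ has at most $n^{2t}$ maximal cliques.*

The next lemma says that a maximal clique cuts any other clique by means of few vertices.

LEMMA 2.2. *Let $\tau(G)\le t$, let $Q$ be a maximal clique, and let $C$ be a clique. There is a set $S\subseteq Q\setminus C$ with $|S|\le t$ such that $C\cap Q$ consists of the vertices of $C$ adjacent to all of $S$.*

*Proof.* By maximality, every vertex of $C\setminus Q$ has a nonneighbor in $Q$, and this nonneighbor lies outside $C$. Take an inclusion-minimal $S\subseteq Q\setminus C$ containing a nonneighbor of every vertex of $C\setminus Q$. By minimality, each $s\in S$ is the only nonneighbor in $S$ of some $w_s\in C\setminus Q$. The pairs $\{s,w_s\}$ induce $O_{|S|}$, so $|S|\le t$. □

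THEOREM 2.1. *If $\operatorname{cc}(G)\le k$ and $\tau(G)\le t$, then $\mu(G)\le k^{2t(t+1)}$.*

*Proof.* Fix a cover $C_1,\dots,C_k$. A *piece* is a nonempty intersection of at least one and at most $t+1$ of these cliques. There are at most $k^{t+1}$ pieces.

We first show that every maximal clique $Q$ is the union of the pieces it contains. Let $u\in Q$, choose $C_i\ni u$, and apply Lemma 2.2 to $Q$ and $C_i$. For each $s\in S$, choose a clique $C_{i(s)}$ covering the edge $\{u,s\}$. The piece $C_i\cap\bigcap_{s\in S}C_{i(s)}$ contains $u$. All its vertices lie in $C_i$ and are adjacent to all of $S$, so it is contained in $Q$.

Let $G^*$ be the graph on the pieces in which two pieces are adjacent if their union is a clique. The pieces contained in $Q$ form a clique of $G^*$. This clique is maximal, because a piece adjacent to all of them forms a clique together with $Q$. Hence $\mu(G)\le\mu(G^*)$.

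Suppose that pairs $\{P_j,P_j'\}$, $j\in[r]$, induce $O_r$ in $G^*$. Choose distinct nonadjacent vertices $v_j\in P_j$ and $v_j'\in P_j'$. Vertices from different pairs are equal or adjacent. They cannot be equal, because each vertex is distinct from and nonadjacent to its own partner. Thus they induce $O_r$ in $G$, and so $\tau(G^*)\le t$. Now apply Lemma 2.1 to $G^*$. □

The theorem also applies to 0/1 matrices, by turning the rows and the columns into two cliques. If a matrix has Boolean rank $k$ and no submatrix is a complemented permutation matrix of order $t+1$, then it has at most $(k+2)^{2t(t+1)}$ maximal all-ones submatrices.

All our lower bounds use one construction, a conflict graph of partial assignments in the spirit of [9]. Consider a $d\times d$ grid of cells with values in a finite integer interval $D$. A *line* is a row or a column. A *literal* consists of

- a line and one cell on it, the *main cell*;
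- a nonempty interval of $D$ for the main cell;
- one value for each earlier cell on the line, together called the *address*.

The literal *allows* the stated values in these cells, and all of $D$ in the later cells of its line. A row literal and a column literal *conflict* if they allow no common value in the cell where they cross. Let $F(d,D)$ be the graph on all literals in which exactly the conflicting pairs are nonadjacent.

LEMMA 2.3. *The graph $F(d,D)$ has a clique cover of size $d^2|D|+2$ and cocktail number at most $8d$.*

*Proof.* For the cover, take all row literals, all column literals, and, for each cell and value, the literals through this cell that allow this value.

Consider an induced cocktail party graph. On each line that it uses, choose as *leader* one of its literals with the latest main cell. Call a cell *special* if it is the main cell of a leader or the crossing cell of a pair containing a leader. There are at most $4d$ special cells.

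Suppose that a pair $\{R,C\}$ crosses in a cell $z$ that is not special. Then the leaders $R^*,C^*$ of the two lines differ from $R,C$, and they do not form a pair. Since $R$ and $C$ conflict, neither allows all of $D$ in $z$. So $z$ is not later than their main cells, and hence it is strictly earlier than the main cells of $R^*$ and $C^*$. Each leader therefore allows a single value in $z$. The leaders are adjacent, so it is the same value $\xi$. But $C$ is adjacent to $R^*$ and $R$ is adjacent to $C^*$. Thus both $R$ and $C$ allow $\xi$, a contradiction.

At most two pairs cross in any one cell. Otherwise, identifying literals with their intervals in that cell, we may assume by symmetry that two pairs satisfy $\max C<\min R$ and $\max C'<\min R'$. Adjacency gives $\min R\le\max C'$ and $\min R'\le\max C$, which is impossible. □

For $q\ge2$, let $E(d,q)$ be the subgraph of $F(d,[q])$ induced by the literals that allow exactly one value in every cell of their line. The rows and columns of a matrix in $[q]^{d\times d}$ form a clique. The cliques of two different matrices contain a conflicting pair. Therefore
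$$\mu(E(d,q))\ge q^{d^2}.\tag{1}$$

THEOREM 2.2. *For $t\ge8$ and $k\ge t^3$, there is a graph $G$ with $\operatorname{cc}(G)\le k$, $\tau(G)\le t$, and $\mu(G)\ge k^{t^2/768}$.*

*Proof.* Take $E(d,q)$ with $d=\lfloor t/8\rfloor\ge t/16$ and $q=\lfloor(k-2)/d^2\rfloor\ge k^{1/3}$. Apply Lemma 2.3 and (1). □

## 3 Data Reduction

We recall the rules of [11].

- Rule 1 deletes vertices that have no uncovered edge.
- Rule 2 selects a maximal clique if it is the only one containing some edge.
- Rule 3′ eliminates one of two *twins*, that is, vertices with equal closed neighborhoods.
- Rule 3 generalizes Rule 3′. It can apply to a vertex $v$ only if $v$ has a *prisoner*, a neighbor $p$ with $N[p]\subseteq N[v]$.

The $2^k$-vertex kernel uses only Rules 1 and 3′. We determine when it is of polynomial size. The last step of the proof follows the Ramsey argument of Bousquet et al. [4].

THEOREM 3.1. *Let $\mathcal G$ be a hereditary class. The number of vertices of the twin-free graphs $G\in\mathcal G$ is bounded by a polynomial in $\operatorname{cc}(G)$ iff $\mathcal G$ excludes some cocktail party graph and some split graph.*

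*Proof.* Cocktail party graphs are twin-free and have covers of logarithmic size. The same holds for the following split graphs. Take a clique on the subsets of $[\ell]$ and an independent set $[\ell]$, and join each element to the subsets containing it. Here $\ell+1$ cliques suffice. This proves necessity.

For sufficiency, let $\tau\le t$ on $\mathcal G$, and let $\mathcal G$ exclude the split graph $S_0$. We use two standard facts. A family of VC-dimension $\delta$ on $m$ points has at most $(m+1)^\delta$ members [18], and its dual has VC-dimension at least $\lfloor\log_2\delta\rfloor$ [2].

Cover a twin-free $G\in\mathcal G$ by $k=\operatorname{cc}(G)$ maximal cliques $C_i$. The sets $\{i: v\in C_i\}$ are distinct for distinct vertices $v$. If there is no polynomial bound, these families have unbounded VC-dimension. By duality, we find arbitrarily large vertex sets $U$ all of whose subsets have the form $C_i\cap U$. In particular, $U$ is a clique.

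By Lemma 2.2, each subset of $U$ is the common neighborhood in $U$ of at most $t$ vertices outside $U$. So the outside vertices have at least $2^{|U|/t}-1$ different neighborhoods in $U$. Using both facts again, we find arbitrarily large sets $W$, disjoint from $U$, such that every subset of $W$ equals $N(u)\cap W$ for some $u\in U$. By Ramsey's theorem, we may assume that $W$ is a clique or an independent set.

If $W$ is a clique, then we obtain an induced $O_{|W|}$ by adding, for each $w\in W$, a vertex of $U$ that misses only $w$. Hence $|W|\le t$.

If $W$ is independent and $|W|\ge|V(S_0)|$, place the independent part of $S_0$ in $W$. Represent each clique vertex of $S_0$ by a vertex of $U$ with the required neighbors and one private spare neighbor in $W$. These representatives are distinct, so we obtain an induced $S_0$.

In both cases $|W|$ is bounded, a contradiction. □

## 4 Exact Search Tree Algorithm

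The algorithm of [11] tries the budgets $0,1,2,\dots$ in turn. At each node it applies the rules, selects an uncovered edge, and recurses on each maximal clique containing this edge with the budget decreased by one.

THEOREM 4.1. *Let $k\ge2$. On graphs with $\operatorname{cc}(G)\le k$ and $\tau(G)\le t$, the search tree algorithm visits $k^{O(t^2k)}$ nodes. Given a bound $t\ge\tau(G)$, CLIQUE COVER can be decided in $k^{O(t^2k)}n^{O(1)}$ time.*

*Proof.* The depth is at most $k+1$. The rules only delete vertices and mark edges as covered, and an induced subgraph has at most $\mu(G)$ maximal cliques. So Theorem 2.1 bounds the branching factor.

For the decision problem, enumerate the maximal cliques with polynomial delay [19]. Reject if there are more than $k^{2t(t+1)}$. Otherwise run the search to depth $k$; no reduction rules are needed. □

Neither the rules nor a better choice of edges can improve this analysis.

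THEOREM 4.2. *For $t\ge25$ and $k\ge t^3$, there is a graph with $\operatorname{cc}(G)\le k$ and $\tau(G)\le t$ on which the algorithm visits $k^{\Omega(t^2k)}$ nodes. This holds for every edge selection rule, with Rules 1–3 applied at every node.*

*Proof.* Put $d=\lfloor(t-1)/24\rfloor$, $q=\lfloor(k-10)/(3d^2)\rfloor$, and $s=d^2q$. Then $d\ge t/48$, $q\ge k^{1/3}$, and $s-3\ge k/4$. Let $G$ be the complete join of three copies of $E(d,q)$ and an independent set $Z$ of size $s$. The cocktail number is additive under joins, so $\tau(G)\le24d+1\le t$.

Uniting corresponding cliques of the three copies covers their inner edges with $s+2$ cliques. Each copy is the union of two cliques. Hence eight cliques cover the edges between the copies, and two more suffice for each vertex of $Z$. Thus $\operatorname{cc}(G)\le3s+10\le k$.

In $E(d,q)$, all vertices have the same positive number of nonneighbors, and distinct vertices have distinct sets of nonneighbors. Consequently, no vertex of $G$ has a prisoner as long as the three copies and two vertices of $Z$ are present. Moreover, every edge avoids one of the copies, so by (1) it lies in at least $q^{d^2}$ maximal cliques.

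Consider a node at which at most $s-2$ cliques have been selected. Two vertices of $Z$ lie in none of them. So the node is not a solution, and Rule 1 deletes neither these two vertices nor any vertex of the copies. Hence Rules 2 and 3 do not apply either. It follows that all rounds up to budget $s-3$ fail, and the last of them visits at least $q^{d^2(s-3)}\ge k^{d^2k/12}$ nodes. □

COROLLARY 4.1. *If a hereditary class excludes some cocktail party graph, then the algorithm visits $2^{O(k\log k)}$ nodes on its graphs, where $k=\operatorname{cc}(G)$. Otherwise it visits $2^{2^{\Omega(k)}}$ nodes on infinitely many of them.*

*Proof.* The first claim is Theorem 4.1. For large $t$, no rule applies to $O_t$, and the round with budget 1 fails after trying all $2^{t-2}$ maximal cliques through some edge. Since $\operatorname{cc}(O_t)=O(\log t)$, the second claim follows. □

## 5 Reduction from 3-SAT

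Theorem 4.1 spends $O(t^2\log k)$ bits on each clique. We now construct instances that make use of this many bits.

THEOREM 5.1. *For every fixed $t\ge234$, a 3-CNF formula with $N$ clauses, $N$ large in terms of $t$, can be transformed in polynomial time into an equivalent instance $(G,k)$ with $\tau(G)\le t$ and $k\le cN/(t^2\log N)$. The constant $c$ is absolute, while the degree of the polynomial depends on $t$.*

Thus, for fixed large $t$, a running time of $k^{\varepsilon t^2k}n^{O(1)}$ would solve 3-SAT in $2^{O(\varepsilon N)}N^{O(1)}$ time, with an absolute constant in the exponent. Under the Exponential Time Hypothesis [14], the exponent in Theorem 4.1 is therefore optimal among all algorithms. Recent preprints claim to refute that hypothesis (see the account in [5]), which is why we state the result as a reduction.

The idea is that each clique stores a $d\times d$ table of values, where $d=\lfloor(t-66)/168\rfloor$. A constraint can inspect a cell only through a literal, so it has to guess the address. We create one vertex for every guess, and let wrong guesses be covered in other tables that hold copies of the guessed values.

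**Skeleton.** By the standard reduction to bounded-degree 3-COLORING [10], the formula becomes a constraint graph $H$ with $h=\Theta(N)$ vertices, bounded degree, and three labels per vertex. Subdividing each edge once with an equality constraint gives girth at least 6. As in [16], we group vertices into variables with a large domain. Put
$$s=\lfloor(\log_3h)/20\rfloor,\qquad q=3^s,\qquad p=\lceil2h/(sd^2)\rceil .$$
We extend $H$ to a graph $B$ by adding $p$ *variables* for each cell of the grid, $K=42p$ *tables*, and $L=\lceil2K/q^2\rceil$ *colors*. The new edges are as follows.

1. Each vertex of $H$ is joined to one variable, with at most $s$ vertices per variable. A value in $[q]$ of the variable encodes their labels.
2. Each variable $X$ has *copies* $X_i$, $i\in\mathbb Z_{21}$. Each copy occupies the cell of $X$ in some table, and is represented by an edge from $X$ to this table. A cell of a table holds at most one copy.
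3. Each table is joined to one color, with at most $q^2$ tables per color.

Call a path or cycle *short* if it has at most $32d$ edges, at most four of them in $H$ and at most eight of them incident to colors. We insert the edges one at a time, avoiding parallel edges and short cycles. At each step, at least half of the possible targets have spare capacity, which is at least $h^{0.8}$ targets. All nodes except colors have degree $O(d^2+\log h)$. Hence short paths from the source reach at most $q^8(\log h)^{O(d)}\le h^{0.5}$ nodes, and a suitable target exists.

**Schemes.** The *level* of a variable in cell $(a,b)$ is $a+b$. A *test* is a copy together with a *direction* $\ge$ or $\le$. Its line is the row of the copy for $\ge$, and the column for $\le$. The test *reads* the copies that come earlier on this line in the same table; they have smaller level. For each copy $Y_j$ that it reads, the test has two children:

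- $(Y_{j+2},\ge)$ and $(Y_{j+5},\le)$ if its direction is $\ge$;
- $(Y_{j+4},\ge)$ and $(Y_{j+10},\le)$ if its direction is $\le$.

A *scheme* consists of some root tests and all their descendants. For every copy $X_i$ there is a *link scheme* with roots $(X_i,\le)$ and $(X_{i+1},\ge)$. For every edge $\{u,v\}$ of $H$, with variables $X$ and $Y$, there is an *edge scheme* with roots $(X_0,\ge)$, $(X_7,\le)$, $(Y_0,\ge)$, $(Y_7,\le)$.

We identify a scheme with a subgraph of $B$. It consists of the edges of all copies tested or read, the edges from their tables to the colors, and, for an edge scheme, the path $X,u,v,Y$. Unfolding the definition gives a tree that maps into $B$ without backtracking. Its paths have at most $8d$ edges, at most one of them in $H$ and at most two at colors. Since $B$ has no short cycle, the map is injective. So a scheme is a subtree of $B$, its colors are leaves, and it has exactly one test in each of its colors.

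At each of its variables, a scheme uses the copies whose indices form one of the 64 *blocks*
$$\{0,7\},\quad\{j,j+1\},\quad\{j,j+2,j+5\},\quad\{j,j+4,j+10\}\qquad(j\in\mathbb Z_{21}).$$
The differences $\pm7$, $\pm1$, $\pm2,\pm3,\pm5$, $\pm4,\pm6,\pm10$ are distinct modulo 21. Hence two different blocks share at most one index. The block determines the direction of the scheme's test in each table holding one of these copies.

LEMMA 5.1. *(a) The union of at most four schemes is a forest. (b) Two schemes with tests of opposite directions in some color share no other color.*

*Proof.* (a) Let a union $U$ of at most three schemes be a forest, and suppose that adding a scheme $\sigma$ creates a cycle. Then some path $P$ of $U$ joins two nodes of $\sigma$ and uses no edge or further node of $\sigma$. Each scheme of $U$ meets $P$ in a subpath. Closing $P$ inside $\sigma$ gives a cycle covered by four paths within schemes. This cycle is short, a contradiction.

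(b) Suppose that two schemes share the colors $c\ne c'$. By (a), they share the path from $c$ to $c'$. It begins with $c$, a table $T$, a variable $Y$, and a node $w$. If $w$ is a table, then the two blocks at $Y$ share two indices. If $w$ is in $H$, then both blocks are $\{0,7\}$. In either case the blocks coincide, so the two tests in $T$ have the same direction. □

**The graph.** A *clause vertex* is a scheme together with an assignment $\nu$ of values in $[q]$ to its variables. For an edge scheme, we require that $\nu$ violates the constraint of the edge. For fixed $d$ there are polynomially many clause vertices.

Each test on a copy of a variable $Y$ yields a literal of $F=F(d,\{0,\dots,q+1\})$ on the line of the test, whose main cell is the cell of $Y$. The address is given by $\nu$, with value 1 for empty cells. The interval is $[\nu(Y)+1,q+1]$ for direction $\ge$, and $[0,\nu(Y)-1]$ for direction $\le$. As the only exception, the root $(X_i,\le)$ of a link scheme gets $[0,\nu(X)]$. A literal is *proper* if its interval meets $[q]$.

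The graph $G_0$ consists of the clause vertices and one *anchor* $z_T$ for each table $T$. Anchors are pairwise nonadjacent, and $z_T$ is adjacent to the clause vertices with a proper literal in $T$. Two clause vertices are adjacent if they have a common color and their literals conflict in no common color. By Lemma 5.1(b), this holds as soon as their literals do not conflict in *some* common color.

LEMMA 5.2. *The constraints of $H$ are satisfiable iff $K$ cliques cover the vertices of $G_0$.*

*Proof.* Let $\alpha$ be a satisfying assignment to the variables. Fill the tables according to $\alpha$, writing 1 into empty cells. Call a literal *true* if it allows all entries of its line in its table. The clause vertices with a true literal in $T$ form a clique together with $z_T$.

It remains to see that every clause vertex has a true literal. If $\nu$ agrees with $\alpha$, then the scheme is a link scheme and its exceptional literal is true. Otherwise, take a variable $Y$ of minimum level with $\nu(Y)\ne\alpha(Y)$. Both literals of $Y$ have correct addresses, and one of their intervals contains $\alpha(Y)$.

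Conversely, in a cover by $K$ cliques each clique contains exactly one anchor. Consider a copy in table $T$ and the clause vertices in the clique of $z_T$ that test this copy. Their intervals meet pairwise and meet $[q]$, so they have a common value in $[q]$. Give the copy such a value $\beta$. Now every clause vertex has a literal whose interval contains the value of the tested copy.

We show by induction on the level that all copies of a variable $X$ have the same value. In the link scheme of $X_i$, put $\nu(X)=\beta(X_{i+1})$ and give every other variable the common value of its copies. Only the exceptional interval can contain the value of its copy. Hence $\beta(X_i)\le\beta(X_{i+1})$ for all $i\in\mathbb Z_{21}$, and equality holds throughout.

If $\beta$ violated an edge of $H$, then its edge scheme with $\nu=\beta$ would be a clause vertex with no such literal. So $\beta$ satisfies all constraints. □

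LEMMA 5.3. $\tau(G_0)\le168d+66$.

*Proof.* Consider an induced cocktail party graph. At most one pair contains an anchor. At most one further pair has disjoint schemes, because by Lemma 5.1(a) the intersection graph of four schemes cannot be a four-cycle. Discard these pairs.

The remaining schemes intersect pairwise. Fix one of them. By Lemma 5.1(a), the others meet it in subtrees, and these subtrees intersect pairwise. So all the schemes have a common node. We may take it to be a color or a variable, since a scheme contains the color of each of its tables and the variable of each of its vertices of $H$.

The literals of the pairs that conflict in one fixed color induce a cocktail party graph in $F$. By Lemma 2.3, there are at most $8d$ such pairs. If the common node is a color, then by Lemma 5.1(b) all pairs conflict there, and we are done.

Let the common node be a variable $Y$. If two of the schemes share a color, they share the path from $Y$ to that color, so their blocks at $Y$ intersect. Conversely, intersecting blocks give a shared color of a table holding a copy of $Y$. By Lemma 5.1(b), all conflicts thus occur in at most 21 colors. This accounts for at most $168d$ pairs.

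Every other pair has disjoint blocks at $Y$. If two of these pairs had members with the same block, then one of these members would be nonadjacent to the partner of the other. Hence there are at most 64 such pairs. □

*Proof of Theorem 5.1.* We first cover the edges of $G_0$. For each table $T$, take $z_T$ together with the clause vertices having a proper row literal in $T$, and do the same for column literals. For each color and each clique of the cover in Lemma 2.3, take the clause vertices whose literal in this color lies in this clique. Omitting empty sets, we obtain
$$k_0\le2K+L\bigl(d^2(q+2)+2\bigr)\le3K$$
cliques.

We finish with the usual devices of simplicial vertices [7] and an apex [15]. For each of the $k_0$ cliques, add a vertex adjacent to exactly this clique. Add one more vertex adjacent to all of $G_0$, and call the result $G$.

The new vertices are pairwise nonadjacent. Each of the first $k_0$ needs one clique, and these cliques cover the edges of $G_0$. The cliques at the apex must cover the vertices of $G_0$. By Lemma 5.2, the formula is therefore satisfiable iff $\operatorname{cc}(G)\le k:=k_0+K$. Here $k\le4K=O(N/(t^2\log N))$.

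No new vertex lies in an induced four-cycle, so Lemma 5.3 gives $\tau(G)\le t$. □

## 6 Outlook

Corollary 4.1 and Theorem 3.1 classify the behavior of particular algorithms. They do not classify the complexity of CLIQUE COVER on each class; cocktail party graphs themselves, for instance, are easy [12].

Two ranges of $t$ remain open. For $t=1$, that is, for graphs without induced four-cycles, we know neither the exact exponent in Theorem 2.1 nor whether $2^{O(k)}n^{O(1)}$ time is possible. At the other end, our reduction needs schemes of size exponential in $t$. When $t$ is a power of $k$, some algorithm might therefore achieve an exponent that is nearly linear in $tk$. By Theorem 4.2, for $t\le k^{1/3}$ it would have to go beyond branching over maximal cliques with the present rules.
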